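\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,lined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mI}{\mathbf{I}}

\title{A Simpler Cutting Plane Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short, elementary proof of the main theorem of Lee, Sidford and Wong \cite{LSW}. That theorem starts from a separation oracle for a set $K\subseteq[-R,R]^n$. Using $O(n\log(nR/\epsilon))$ oracle calls and $O(n^3\log^{O(1)}(nR/\epsilon))$ further time in expectation, it produces either a point of $K$, or $O(n)$ valid inequalities with a certificate that they confine $K$ to a thin slab.

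We obtain all of its conclusions deterministically, with $O(n\log(2R/\epsilon))$ oracle calls and $O(n^3\log^2(2R/\epsilon))$ arithmetic operations. An iteration of our algorithm is a least squares update with a ratio test. Convergence follows from three invariants, the Cauchy--Schwarz inequality and one determinant estimate. We use no barrier function, no recentering, no maintenance of leverage scores and no fast matrix multiplication.
\end{abstract}

\section{Introduction}

Cutting plane methods underlie many polynomial time algorithms in convex and combinatorial optimization. Their basic task is the following.

\begin{defn}[Feasibility Problem]
The input consists of numbers $0<\epsilon<R$ and a separation oracle for a set $K\subseteq[-R,R]^n$. We must output a point of $K$, or correctly report that no ball of radius $\epsilon$ fits in $K$.
\end{defn}

Let $\kappa=nR/\epsilon$. Lee, Sidford and Wong \cite{LSW} solved this problem with $O(n\log\kappa)$ oracle calls and $O(n^3\log^{O(1)}\kappa)$ additional time. Their main theorem \cite[Theorem 31]{LSW} says more. When no point of $K$ is found, it supplies $O(n)$ relaxed oracle inequalities and a nonnegative combination of them which shows that $K$ is thin. Their applications, including strongly polynomial submodular minimization, are built on this statement.

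Here we prove the whole theorem, certificate included, with a different algorithm (Theorem~\ref{thm:main}). The proof is self-contained apart from textbook linear algebra.

\subsection{Previous Work}

Table~\ref{tab:previous} lists the relevant running times. The ellipsoid method \cite{YN,Shor,Kha} needs only a rank one update per iteration, but it calls the oracle $O(n^2\log\kappa)$ times. Vaidya \cite{Vaidya} achieved $O(n\log\kappa)$ calls by querying the volumetric center of a polytope. His iterations compute the leverage scores of all constraints, at the cost of a matrix inversion.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|c|l|c|c|c|c|}
\hline
Year & Algorithm & Oracle calls & Additional time & Randomized & FMM\\
\hline\hline
1979 & Ellipsoid \cite{YN,Shor,Kha} & $n^2\log\kappa$ & $n^4\log\kappa$ & no & no\\
\hline
1989 & Vaidya \cite{Vaidya} & $n\log\kappa$ & $n^{\omega+1}\log\kappa$ & no & yes\\
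\hline
2015 & Lee, Sidford, Wong \cite{LSW} & $n\log\kappa$ & $n^3\log^{O(1)}\kappa$ & yes & yes\\
\hline
2020 & Jiang, Lee, Song, Wong \cite{JLSW} & $n\log\kappa$ & $n^3\log\kappa$ & yes & yes\\
\hline
2026 & Obozov, Gasnikov \cite{OG} & $n\log\kappa$ & $n^3\log\kappa$ & no & yes\\
\hline
2027 & This paper & $n\log\kappa$ & $n^3\log^2\kappa$ & no & no\\
\hline
\end{tabular}
\caption{\label{tab:previous}Upper bounds for the feasibility problem, up to constant factors. FMM marks the use of fast matrix multiplication, whose exponent is $\omega$.}
\end{table}

Lee, Sidford and Wong avoided the inversion by designing a hybrid barrier that tolerates errors in the leverage scores. They estimate changes in the scores by random projections, control the accumulated error through a stochastic game, and solve their linear systems with the inverse maintenance data structure of \cite{LS}. Jiang, Lee, Song and Wong \cite{JLSW} removed the extra logarithms with a layered data structure based on fast rectangular matrix multiplication. Ene and Nguyen \cite{EN} use a simpler barrier in their algorithm for submodular minimization, and reach nearly cubic time through the data structures of \cite{LS,JLSW}.

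The simplest earlier route to this running time that we know is due to Obozov and Gasnikov \cite{OG}. They evaluate leverage scores at reference slacks which are corrected one at a time. The scores can then be kept exactly by rank one updates, and the method is deterministic. It still needs a barrier with several correction terms, an analysis of recentering, and a hierarchy of inverses maintained by fast matrix multiplication. Both \cite{JLSW} and \cite{OG} improve on the additional time of \cite{LSW}, and their bounds are smaller than ours by a factor of $\log\kappa$.

Elementary methods are also known, but they make more oracle calls. For example, the rescaling algorithm of \cite{DVZ} makes a number of calls cubic in the dimension, and the bound for the method of \cite{DHHW} is polynomial in $1/\epsilon$.

\subsection{Challenges in Simplifying Previous Work}

Two features account for much of the length of the volumetric proofs. The first is that each constraint is scaled by the inverse of its current slack. Moving the query point therefore rescales every row, and the linear system undergoes a change of full rank. This is why data structures are needed.

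The second is that progress is measured by a determinant, which drops when a constraint is deleted. One has to show that deletions lose less than insertions gain. For this, the algorithm must know which constraints have small leverage scores and must stay close to the minimizer of the barrier.

\subsection{Our Approach}

We scale each cut once, when it arrives, and never rescale it. If $v_i$ is the scaled normal of cut $i$ and $S$ is the set of cuts we currently keep, our matrix and our query point $x$ satisfy
\[
\mH=\lambda\mI+\sum_{i\in S}v_iv_i^T
\qquad\text{and}\qquad
\lambda x=\sum_{i\in S}w_iv_i
\]
for some weights $w_i>0$. A new cut $v$ enters with weight $1$ and moves $x$ by $h=\mH^{-1}v$. Subtracting $v_i^Th$ from each old weight preserves the second equation. (One can view $x$ as the solution of a ridge regression problem and the weights as its residuals.) We choose the scale of $v$ so that $v^T\mH^{-1}v$ equals a small constant $\rho$, unless an old weight would reach zero first. In that case we use the smaller scale and delete that old cut permanently. Each cut thus causes at most two rank one updates.

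A deletion may reduce $\det\mH$ by a large factor, and we never estimate this loss. We only \emph{count} deletions: comparing $x$ with any point of $K$ shows that three quarters of the cuts survive to the end. We then take the determinant of the \emph{survivors alone}. A cut that was long relative to $\mH$ is at least as long relative to the smaller matrix formed by the earlier survivors. So this determinant grows geometrically, and within $O(n\log(2R/\epsilon))$ iterations some cut gets a scale of order $1/\epsilon$. At that moment the equation $\lambda x=\sum_i w_iv_i$ is the certificate we want.

Several ingredients come from earlier work. Inserting cuts at a small constant leverage and measuring progress by a determinant are ideas of Vaidya \cite{Vaidya}. We take the term $\lambda\mI$, and the reading of a certificate from a stationarity equation, from \cite{LSW}. Describing a quadratic model by weights on the constraints goes back at least to Burrell and Todd \cite{BT}. Steps of the form $\mH^{-1}v$, and the comparison of determinant with trace, are familiar from the second-order perceptron \cite{CCG} and the online Newton step \cite{HAK}; a regularized determinant is bounded similarly in \cite{OG}. Deleting a vector when a ratio test drives its weight to zero is the rule of Lawson and Hanson \cite{LH} and Wolfe \cite{Wolfe}. Our use of Cauchy--Schwarz resembles Novikoff's analysis of the perceptron \cite{Nov}. To our knowledge, the algorithm and the argument through survivors (Lemmas~\ref{lem:survive} and~\ref{lem:stop}) are new.

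\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and the oracle model. Section~\ref{sec:method} presents the algorithm and proves the main theorem. Section~\ref{sec:tools} proves the algorithmic form of Carath\'eodory's theorem, which we use once to shorten the certificate.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

\textbf{Basics:} Matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $B_\infty(R)=[-R,R]^n$. For symmetric matrices, $\mG\preceq\mH$ means that $\mH-\mG$ is positive semidefinite. If $\mG$ is positive definite, this implies $\mH^{-1}\preceq\mG^{-1}$.

\medskip\noindent
\textbf{Running Times:} We count arithmetic operations on real numbers, including comparisons and square roots. As usual, a logarithm inside $O(\cdot)$ is read as at least $1$.

\subsection{Separation Oracles}

We use the oracle of \cite[Definition 1]{LSW}, with its normal vector scaled to unit length and pointing towards $K$.

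\begin{defn}[Separation Oracle]
Let $K\subseteq\R^n$ and $\delta\ge0$. On a query $x\in\R^n$, a \emph{$\delta$-separation oracle} either reports that $x\in K$, or returns a unit vector $a$ and a number $\beta$ such that
\[
a^Tz\ge\beta\ \text{ for all }z\in K
\qquad\text{and}\qquad
a^Tx-\beta\le\delta .
\]
We call $(a,\beta)$ a \emph{cut} and write $\SO_\delta(K)$ for the cost of a query.
\end{defn}

\subsection{Rank One Updates}

\begin{fact}[Determinant Lemma and Sherman--Morrison Formula]\label{fact:rankone}
Let $\mM\in\R^{d\times d}$ be invertible and let $u,v\in\R^d$. Then $\det(\mM+uv^T)=(1+v^T\mM^{-1}u)\det\mM$. If this number is nonzero, then
\[
(\mM+uv^T)^{-1}=\mM^{-1}-\frac{\mM^{-1}uv^T\mM^{-1}}{1+v^T\mM^{-1}u},
\]
which can be computed from $\mM^{-1}$ in $O(d^2)$ time.
\end{fact}

\section{Our Cutting Plane Method}\label{sec:method}

In Section~\ref{sec:alg} we state the algorithm and its invariants. In Section~\ref{sec:conv} we bound the number of iterations, and in Section~\ref{sec:guarantee} we bound the running time and construct the certificate. Throughout, $K\subseteq B_\infty(R)$, $0<\epsilon<R$, and
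\begin{equation}\label{eq:param}
\rho=\frac1{25},\qquad
N=\left\lceil 52\,n\ln\left(1+\frac{32R^2}{\epsilon^2}\right)\right\rceil,\qquad
\lambda=\frac{N}{8nR^2}.
\end{equation}
With this choice, $\lambda\|z\|^2\le N/8$ for every $z\in B_\infty(R)$.

\subsection{The Algorithm}\label{sec:alg}

\begin{algorithm}[H]
\caption{Cutting Plane Method}\label{alg:main}
\DontPrintSemicolon
\textbf{Input:} $R$, $\epsilon$, and an $(\epsilon/50)$-separation oracle for $K$.\;
Set $x:=0$ and $S:=\emptyset$.\;
\For{$k=1$ \KwTo $N$}{
Query the oracle at $x$. If it reports $x\in K$, \textbf{return} $x$. Otherwise let $(a_k,\beta_k)$ be the cut.\;
Let $\mH_k:=\lambda\mI+\sum_{i\in S}v_iv_i^T$ and $p:=\mH_k^{-1}a_k$.\;
Let $\theta_k$ be the largest $\theta$ such that\;
\qquad (A) $\theta\le2/\epsilon$, \qquad (B) $\theta^2a_k^Tp\le\rho$, \qquad (C) $\theta\,v_i^Tp\le w_i$ for all $i\in S$.\;
Let $v_k:=\theta_ka_k$ and $h:=\theta_kp$.\;
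Set $x:=x+h$, and set $w_i:=w_i-v_i^Th$ for all $i\in S$.\;
Delete from $S$ every $i$ with $w_i=0$. Add $k$ to $S$ with $w_k:=1$.\;
If $\theta_k=2/\epsilon$, \textbf{stop}.\;
}
\end{algorithm}

\medskip
By (C) no weight becomes negative. Hence all weights in $S$ are positive at the start of each iteration, and so $\theta_k>0$. The next lemma records the three invariants on which the analysis rests.

\begin{lem}[Invariants]\label{lem:inv}
Let $\Phi=\lambda\|x\|^2+\sum_{i\in S}w_i^2$. After the updates of iteration $k$,
\begin{align}
&\lambda x=\sum_{i\in S}w_iv_i,\label{eq:balance}\\
&w_i+\theta_i(a_i^Tx-\beta_i)\le1+2\rho\quad\text{for all }i\in S,\label{eq:slack}\\
&k\le\Phi\le(1+\rho)k.\label{eq:energy}
\end{align}
\end{lem}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $x$, $w$ and $S$ denote the values at the start of iteration $k$. Since $\mH_kh=v_k$, condition (B) gives
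\[
0\le h^T\mH_kh=v_k^Th=\theta_k^2a_k^Tp\le\rho .
\]
Deleting cuts of weight zero does not change any of the sums, so we may ignore the deletions.

The right side of \eqref{eq:balance} changes by
\[
v_k-\sum_{i\in S}v_iv_i^Th=v_k-(\mH_k-\lambda\mI)h=\lambda h,
\]
and so does the left side.

For an old cut $i$, the left side of \eqref{eq:slack} changes by $-v_i^Th+\theta_ia_i^Th=0$. For the new cut it equals
\[
1+\theta_k(a_k^Tx-\beta_k)+v_k^Th\le1+\frac2\epsilon\cdot\frac{\epsilon}{50}+\rho=1+2\rho .
\]

Finally, expanding the squares shows that $\Phi$ changes by
\[
1+2h^T\Big(\lambda x-\sum_{i\in S}w_iv_i\Big)+\lambda\|h\|^2+\sum_{i\in S}(v_i^Th)^2=1+h^T\mH_kh,
\]
where we used \eqref{eq:balance} for the previous iteration. This change lies in $[1,1+\rho]$.
\end{proof}

\subsection{Convergence}\label{sec:conv}

First we show that few cuts are deleted.

\begin{lem}[Most Cuts Survive]\label{lem:survive}
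If $K\neq\emptyset$ and the algorithm completes $N$ iterations, then $|S|\ge3N/4$ at the end.
\end{lem}

\begin{proof}
Fix $z\in K$. As $\beta_i\le a_i^Tz$, inequality \eqref{eq:slack} gives $w_i+v_i^Tx\le1+2\rho+v_i^Tz$ for all $i\in S$. Multiply by $w_i$ and sum over $S$. By \eqref{eq:balance} and Cauchy--Schwarz,
\[
\Phi\le(1+2\rho)\sum_{i\in S}w_i+\lambda x^Tz
\le\sqrt{\Phi}\cdot\sqrt{(1+2\rho)^2|S|+\lambda\|z\|^2}.
\]
Together with \eqref{eq:energy} this yields $N\le\Phi\le(1+2\rho)^2|S|+N/8$. The claim follows since $(1+2\rho)^2=1.1664<7/6$.
\end{proof}

Next we use the surviving cuts to show that the loop cannot run out.

\begin{lem}[Termination]\label{lem:stop}
If $K\ne\emptyset$, the algorithm either returns a point of $K$ or stops with $\theta_k=2/\epsilon$ in some iteration $k\le N$.
\end{lem}

\begin{proof}
Suppose not. Then (B) or (C) is tight in each of the $N$ iterations. Call iteration $k$ \emph{full} if (B) is tight, that is, if $v_k^T\mH_k^{-1}v_k=\rho$. Every other iteration deletes a cut, and by Lemma~\ref{lem:survive} there are at most $N/4$ deletions in total. Let $T$ be the set of indices $k$ in the final set $S$ for which iteration $k$ was full. Then $|T|\ge 3N/4-N/4=N/2$.

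For $1\le k\le N+1$ define
\[
\mG_k=\lambda\mI+\sum_{i\in T,\ i<k}v_iv_i^T .
\]
Cuts in $T$ are never deleted, so $\mG_k\preceq\mH_k$ for $k\le N$. Hence for $k\in T$, Fact~\ref{fact:rankone} gives
\[
\frac{\det\mG_{k+1}}{\det\mG_k}=1+v_k^T\mG_k^{-1}v_k\ge1+v_k^T\mH_k^{-1}v_k=1+\rho .
\]
For $k\notin T$ we have $\mG_{k+1}=\mG_k$. Since $\mG_1=\lambda\mI$ and $\ln(1+\rho)>\rho/(1+\rho)=1/26$, we get
\[
\ln\det(\mG_{N+1}/\lambda)>N/52 .
\]

On the other hand $\|v_i\|\le2/\epsilon$ by (A). So the eigenvalues of $\mG_{N+1}/\lambda$ have average at most $1+4N/(\epsilon^2\lambda n)=1+32R^2/\epsilon^2$. By the AM--GM inequality and \eqref{eq:param},
\[
\ln\det(\mG_{N+1}/\lambda)\le n\ln(1+32R^2/\epsilon^2)\le N/52,
\]
a contradiction.
\end{proof}

\subsection{Guarantees of the Algorithm}\label{sec:guarantee}

\begin{lem}[Running Time]\label{lem:time}
Algorithm~\ref{alg:main} makes at most $N$ oracle calls and can be run in $O(Nn^2+N^2n)$ additional time.
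\end{lem}

\begin{proof}
We store the inverse of $\lambda\mI+\sum_{i\in S}v_iv_i^T$. This matrix is positive definite for every $S$, so Fact~\ref{fact:rankone} updates its inverse in $O(n^2)$ time whenever one cut enters or leaves $S$. That happens at most $2N$ times. The rest of an iteration is one matrix-vector product and $O(N)$ operations on vectors in $\R^n$.
\end{proof}

We can now prove the main theorem.

\begin{thm}[Main Theorem]\label{thm:main}
Let $K\subseteq B_\infty(R)$ be nonempty, let $\epsilon\in(0,R)$, and put $L=\ln(2R/\epsilon)$. A deterministic algorithm running in time
\[
O\big(nL\cdot\SO_{\epsilon/50}(K)+n^3L^2\big)
\]
outputs either a point of $K$ or a set $P=\{y:a_i^Ty\ge b_i\text{ for }i=1,\dots,m\}\supseteq K$ with the following properties.
\begin{enumerate}
\item The number of constraints is $m\le n+2$.
\item For each $i$, the oracle returned a cut $(a_i,\beta_i)$ with $\|a_i\|=1$, and $b_i=\beta_i-\delta_i$ for some $\delta_i\ge\epsilon/3$.
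\item The set $P\cap B_\infty(R)$ is thin in the direction $a_1$:
\[
\max_{y\in P\cap B_\infty(R)}a_1^Ty-\min_{y\in P\cap B_\infty(R)}a_1^Ty=O(n\epsilon L).
\]
\item The algorithm also outputs a point $x\in P$ and numbers $t_2,\dots,t_m\ge0$ such that
\begin{enumerate}
\item $\|x\|\le3\sqrt n\,R$,
\item $\big\|a_1+\sum_{i=2}^mt_ia_i\big\|=O\big(\frac{\epsilon}{R}\sqrt n\,L\big)$,
\item $a_1^Tx-b_1\le\epsilon$,
\item $\sum_{i=2}^mt_i(a_i^Tx-b_i)=O(n\epsilon L)$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
Run Algorithm~\ref{alg:main}, and note that $N=O(nL)$. By Lemma~\ref{lem:stop} we may assume that it stops in an iteration $k$ with $\theta_k=2/\epsilon$. Let $x$, $w$ and $S$ be the final values, so that $w_k=1$.

Apply Carath\'eodory's theorem (Lemma~\ref{lem:cara} below) to the vectors $(v_i,1)\in\R^{n+1}$ with weights $w_i$, for $i\in S\setminus\{k\}$, and then put the index $k$ back. This gives a set $J\subseteq S$ with $k\in J$ and $|J|\le n+2$, and weights $w'_i\ge0$ with $w'_k=1$, such that
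\begin{equation}\label{eq:sparse}
\sum_{i\in J}w_i'v_i=\lambda x
\qquad\text{and}\qquad
\sum_{i\in J}w_i'=\sum_{i\in S}w_i\le\sqrt{|S|\,\Phi}\le1.02\,N .
\end{equation}
Here we used \eqref{eq:balance} and \eqref{eq:energy}. This step takes $O(Nn^2)$ time, so the running time follows from Lemma~\ref{lem:time}.

For $i\in J$ define
\[
b_i=a_i^Tx-\frac{2}{\theta_i}
\qquad\text{and}\qquad
t_i=\frac\epsilon2\,w_i'\theta_i ,
\]
and let $P=\{y:a_i^Ty\ge b_i\text{ for all }i\in J\}$. In the output we renumber $J$ so that cut $k$, which has $t_k=1$, comes first. Property 1 holds by construction.

By \eqref{eq:slack} we have $\theta_i(\beta_i-b_i)=2-\theta_i(a_i^Tx-\beta_i)\ge1-2\rho$. Since $\theta_i\le2/\epsilon$, this gives $\beta_i-b_i\ge\epsilon/3$. Hence $P\supseteq K$ and property 2 holds.

We turn to property 4. The slack of $x$ in constraint $i$ is $2/\theta_i>0$, so $x\in P$. For $i=k$ this slack is $\epsilon$, which is (c). By \eqref{eq:energy}, $\|x\|^2\le(1+\rho)N/\lambda\le9nR^2$, which is (a). From \eqref{eq:sparse} we obtain
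\begin{equation}\label{eq:cert}
\sum_{i\in J}t_ia_i=\frac{\epsilon\lambda}{2}\,x
\qquad\text{and}\qquad
\sum_{i\in J}t_i(a_i^Tx-b_i)=\epsilon\sum_{i\in J}w_i'\le1.02\,\epsilon N .
\end{equation}
By (a), the vector on the left has norm at most $3\epsilon N/(16\sqrt n\,R)$, which gives (b). The sum on the right has nonnegative terms, which gives (d).

Finally, let $y\in P\cap B_\infty(R)$. All slacks of $y$ are nonnegative, so \eqref{eq:cert} gives
\[
0\le a_k^Ty-b_k\le\sum_{i\in J}t_i(a_i^Ty-b_i)\le1.02\,\epsilon N+\frac{\epsilon\lambda}{2}\,x^T(y-x)\le2\epsilon N .
\]
The last step uses $\lambda x^T(y-x)\le\lambda\|y\|^2/4\le N/32$. This proves property 3.
\end{proof}

\begin{rem}
Theorem~\ref{thm:main} implies \cite[Theorem 31]{LSW} item by item. That statement allows expected time $O(n\,\SO_{\Omega(\epsilon/\sqrt n)}(K)\log\kappa+n^3\log^{O(1)}\kappa)$, and asks for $O(n)$ constraints and shifts $\delta_i=\Omega(\epsilon/\sqrt n)$. Its properties 3 and 4 are the ones above. An oracle with error $\epsilon/(50\sqrt n)$ is in particular an oracle with error $\epsilon/50$. As in \cite{LSW}, the shift varies from one constraint to another, and $P$ itself is not required to be bounded.
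\end{rem}

\begin{cor}
The feasibility problem can be solved deterministically with $O(n\log\kappa)$ oracle calls and $O(n^3\log^2\kappa)$ additional time.
\end{cor}

\begin{proof}
Run the method with accuracy $\epsilon'=c\,\epsilon^2/(n^2R)$ for a small absolute constant $c$. Then $\ln(2R/\epsilon')=O(\log\kappa)$. If the loop runs out, $K$ is empty by Lemma~\ref{lem:stop}. Otherwise we either find a point of $K$, or learn from property 3 that $K$ lies in a slab of width $O(n\epsilon'\ln(2R/\epsilon'))=O(n\sqrt{\epsilon'R})=O(\sqrt c\,\epsilon)$. For small $c$, this slab contains no ball of radius $\epsilon$.
\end{proof}

\section{Technical Tools}\label{sec:tools}

The only tool left to justify is Carath\'eodory's theorem for cones. We include the standard pivoting proof so that its running time can be checked.

\begin{lem}[Carath\'eodory]\label{lem:cara}
Given $u_1,\dots,u_q\in\R^d$ and $w\in\R^q_{\ge0}$, in $O(qd^2)$ time we can find $w'\in\R^q_{\ge0}$ with at most $d$ nonzero entries such that $\sum_iw_i'u_i=\sum_iw_iu_i$.
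\end{lem}

\begin{proof}
In $O(qd^2)$ time, Gaussian elimination finds a basis $\{u_i:i\in B\}$ of the span of the vectors and expresses every vector in it. We work in these coordinates from now on. The basis matrix is then square, initially the identity, and we maintain its inverse.

Process each index $j$ outside the initial $B$ once, as follows. Use the inverse to write $u_j=\sum_{i\in B}\mu_iu_i$. Subtract $s$ from $w_j$ and add $s\mu_i$ to $w_i$ for each $i\in B$, where $s\ge0$ is the largest value that keeps all weights nonnegative. This preserves $\sum_iw_iu_i$. If $w_j$ is still positive, then some $i\in B$ with $\mu_i<0$ now has weight zero. In that case replace $i$ by $j$ in $B$. The result is a basis because $\mu_i\neq0$, and Fact~\ref{fact:rankone} updates the inverse.

Each index costs $O(d^2)$ time. At the end every index outside $B$ has weight zero, and $|B|\le d$.
\end{proof}

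\end{document}
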